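# Train Scheduling with Two Platforms per Station: A Polylogarithmic Guarantee for Arbitrary Dwell Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

A waiting train needs a platform, and a full station blocks all traffic through it. We study how much time this can cost. In our model, trains follow fixed routes that do not repeat a station, have arbitrary minimal dwell times, and move directly from platform to platform. Let $C$ be the largest workload per platform of a station, $D$ the longest journey time and $N$ the number of stops. We prove that if every station has at least two platforms, which are assigned dynamically, then every instance has a deadlock-free schedule of length $(C+D)(\log N)^{O(1)}$. It can be found in randomized polynomial time. To our knowledge, such bounds were known only for unit times or for unrestricted waiting room. With one platform per station, or with a static platform assignment, the bound fails by a polynomial factor. We obtain polylogarithmic approximations for the makespan and the total weighted arrival time, and a subpolynomial approximation for the makespan of acyclic job shops with output buffers of size two. The exponent of the logarithm is large, and passenger connections are not enforced.

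**Keywords:** Station capacities, platform assignment, blocking job shop, congestion and dilation, approximation algorithms

## 1 Introduction and Motivation

Dollevoet et al. (2012) added the capacities of stations to the delay management problem. They compared a static platform assignment with a dynamic one and found that the dynamic model gives better timetables, but is too slow to solve on large instances. Two general questions lie behind their experiments. How much can be lost because stations are small? And can a provably good schedule for the dynamic model be found efficiently?

A small example shows the difficulty. Suppose that a freight train stands for an hour in a station with two platforms.

- Express trains can pass it on the other platform.
- When a regional train stops there, the station is full. The express trains now have to wait at the preceding stations.
- These stations fill up in turn and block trains on other lines. In a network with cycles, this can end in a deadlock.

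None of this is visible in the workloads of the stations, which may all be low. Moreover, the same pattern can occur on many time scales at once. It is therefore conceivable that stations of bounded size are far less efficient than stations with unlimited room.

We show that the loss is at most polylogarithmic. All our results concern trains on fixed routes that do not repeat a station, and trains may wait outside the network before they start.

Our main result concerns the blocking model, in which trains move directly from platform to platform. With at least two platforms per station, the best makespan is within a polylogarithmic factor of the two obvious lower bounds, the workload per platform and the longest journey. This holds for every network and all dwell times, and the proof gives a randomized polynomial algorithm. A classical example shows that neither the second platform nor the freedom to assign it can be dropped.

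We then derive three consequences. The schedule carries over to the model of Dollevoet et al. when every stop is charged with a common upper bound on the running times and headways. The total weighted arrival time has a polylogarithmic approximation. Finally, a subpolynomial bound holds when each station is entered over a single track with arbitrary running times. We measure completion times throughout. We do not approximate the deviation from a planned timetable, and we make no wait-depart decisions.

Section 2 discusses earlier work. Section 3 describes the model and states the main theorem, which is proved in Section 4. Section 5 contains the consequences and Section 6 some open questions.

## 2 Literature Review

Track capacities in delay management are treated by Schachtebeck and Schöbel (2010), and station capacities by Dollevoet et al. (2012). Detailed train scheduling is usually modeled as a job shop with blocking, see Mascis and Pacciarelli (2002) and D'Ariano et al. (2007). Brucker et al. (2006) study job shops with buffers of limited size. These papers develop models, exact methods and heuristics. For the flow shop with two machines and limited storage, Papadimitriou and Kanellakis (1980) give an approximation algorithm.

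For unit times, Leighton et al. (1994) prove that schedules of length $O(C+D)$ exist with buffers of constant size. Scheideler (1998) shows that size two is enough, and Rothvoß (2012) gives a simpler proof for constant size.

For arbitrary times, Shmoys et al. (1994) obtain a polylogarithmic factor, also with several identical machines of each type. The bounds for job shops were improved by Goldberg et al. (2001) and Feige and Scheideler (2002). Hardness results are due to Mastrolilli and Svensson (2011) and, with a tight logarithmic ratio for flow shops, to Ma et al. (2027). In all these results, jobs may queue in front of a machine without blocking anything. We are not aware of a subpolynomial bound for general networks that allows both arbitrary times and a constant capacity.

We use random starting delays as in Leighton et al. (1994). Rounding the times and interrupting a nominal schedule separately for each time scale follows Shmoys et al. (1994). Lemma 2(b) below is a standard stopping argument, in the spirit of Kim and Vu (2000). The new ingredients are a recursion that runs between parked trains, weights that keep its losses from multiplying, and a method to move trains into and out of full stations.

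## 3 Problem Formulation

### 3.1 Formulation with a dynamic platform assignment

Each train has a *route*, which is a sequence of *stops* at distinct stations. A stop $x$ has a station $v(x)$ and a minimal dwell time $p(x)\ge 0$. Passing through a station counts as a stop. Station $v$ has $P_v$ platforms, and there are $N\ge 2$ stops in total.

A *schedule* is a sequence of moves at non-decreasing times, starting at time $0$. In a move, one train goes to an *empty* platform at the station of its next stop, or leaves the network after its last stop. Initially all trains are outside the network. At stop $x$, the train stays on one platform for at least $p(x)$ time units. Since moves are made one at a time, trains cannot swap places. The *makespan* is the time at which the last train leaves.

The *load* of a station is the sum of $p(x)$ over its stops. Let $C$ be the largest ratio of load to number of platforms, and let $D$ be the largest sum of $p(x)$ over a route. Both are lower bounds on the makespan, even if trains could wait between stations without restriction.

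**Theorem 1.** *Suppose that $P_v\ge2$ for all stations and that no route repeats a station. Then there is a schedule with makespan $O((C+D)\log^{279}N)$. A randomized polynomial algorithm finds such a schedule with probability at least $1/2$.*

We have not tried to reduce the exponent.

### 3.2 Formulation with a static platform assignment

In the static model, the platform of each stop is prescribed. The permutation flow shop example of Potts et al. (1991) shows that Theorem 1 fails in this case.

**Lemma 1.** *There are instances with $n$ trains, $N=2n^2$, two platforms per station and $C+D=O(n)$ with the following property. Every schedule in which at least half of the trains keep their prescribed platforms has makespan at least $n\sqrt{n/2}$.*

*Proof.* All trains run through the stations $1,\dots,2n$ and are assigned to the first platform everywhere. Train $i$ has dwell time $n$ at stations $i$ and $2n+1-i$, and dwell time $1$ elsewhere. Trains that keep their platforms cannot overtake each other. By the Erdős–Szekeres theorem, their order contains a monotone subsequence of length at least $\sqrt{n/2}$. If it is increasing, the long stops of these trains in the first half of the line take place one after another. If it is decreasing, the same holds in the second half. □

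The argument also applies to stations with one platform, and it remains valid if trains can wait on the tracks without overtaking.

## 4 A recursive approach

We call the two platforms of a station its *main track* and its *siding*. The trains get random starting delays and normally use the sidings. If a stop cannot get its siding, we cut it out of the timetable together with some neighboring stops. At a suitable moment we halt the clock and run the pieces that were cut out. Their longest stops use the main tracks, and their shorter stops are scheduled recursively.

In the recursion, some sidings are taken by halted trains. We account for this with weights, and show that only a small part of the weighted load is passed down.

### 4.1 Preparations

We may assume that $N$ is larger than any given constant and that $D>0$, since otherwise we run the trains one at a time. Split each station $v$ into $\lfloor P_v/2\rfloor$ stations with two platforms, and assign its stops one by one to the least loaded of these. All loads are then at most $3C+D$. We discard unused stations, so at most $N$ remain.

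Let $\tau$ be the smallest power of two with $\tau\ge20\log_2N$, and put

$$M=\tau^{4},\quad \delta=\tau^{-8},\quad h=\tau^{11},\quad b=\tau^{58},\quad \rho=\tau^{-81},\quad A=b/\rho=\tau^{139}.$$

Let $K$ be an integer with $\tau^{140}\le K\le N$. For Theorem 1 we take $K=\tau^{140}$.

Choose the unit of time so that the maximum of all loads and route lengths equals $N$. Round every dwell time up to a power $p(x)=K^{c(x)}$ with integer $c(x)\ge0$. We call $c(x)$ the *class* of $x$. All classes are smaller than $L=\lceil\log_KN\rceil+1\le\tau$. All loads and route lengths are now at most $2KN$.

We use the Chernoff bound that a sum of independent $[0,1]$-valued variables with mean at least $m$ is below $m/2$ with probability at most $e^{-m/8}$ (see Dubhashi and Panconesi, 2009). We also need two upper bounds. Note that $e^{-\tau}\le N^{-20}$.

**Lemma 2.** *Consider a random experiment with finitely many steps.*

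*(a) Let $X_i\in[0,\gamma]$ be determined after step $i$. Suppose that the expectations of the $X_i$, each conditioned on the earlier steps, always sum to at most $m$. Then $\sum_iX_i\le2m+\gamma\tau$, except with probability $e^{-\tau}$.*

*(b) For each station $v$, let $Z_v$ be a non-decreasing process with initial value at most $B/4$. Call a step* regular *if all $Z_v$ are at most $B$ before it. Suppose that a regular step increases each $Z_v$ by at most $B/(4\tau)$, and that for each $v$ the conditional expectations of these increases always sum to at most $B/4$. Then all $Z_v$ remain at most $B$, except with probability $Ne^{-\tau}$.*

*Proof.* We have $e^z\le1+2z$ on $[0,1]$. Hence the exponential of $\sum_i(X_i-2E[X_i\mid\text{earlier steps}])/\gamma$ has expectation at most $1$, and Markov's inequality gives (a).

For (b), apply (a) to the increases of each $Z_v$ in the regular steps. They sum to at most $3B/4$. By induction, every step is then regular and the final values are at most $B$. □

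### 4.2 Weights and colors

A *trip* is a possibly empty sequence of consecutive stops of one train. Let $x$ and $g$ be stops of a trip. We call $g$ a *guard* of $x$ if $x$ and all stops between $x$ and $g$ have a smaller class than $g$. A stop has at most two guards of each class, and so at most $2\tau$ guards.

Let $O$ be a set of stations, whose sidings we regard as obstructed. The *weight* of $x$ in the trip is

$$w_O(x)=p(x)\,M^{e},\qquad e=\bigl|\{c(g): g\text{ is a guard of }x,\ v(g)\in O\}\bigr|.$$

For a set $\mathcal T$ of trips, let $\Gamma(\mathcal T,O)$ be the largest total weight of the stops at one station. Let $D(\mathcal T)$ be the largest sum of dwell times over a trip.

**Lemma 3.** *(a) Shortening the trip or shrinking $O$ does not increase a weight. Adding one station to $O$ changes $w_O(x)$ only if a guard of $x$ lies there, and then by a factor of at most $M$.*

*(b) Let $g$ be a guard of $x$ and let $O\subseteq O'$. If no guard of $x$ of class above $c(g)$ lies in $O'\setminus O$, then $w_{O'}(x)\le(M/K)\,w_O(g)$.*

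*(c) If all classes in the trip are at most $k$, all weights are at most $K^k$.*

*Proof.* Part (a) holds because a trip visits a station at most once. For (b), observe that every guard of $x$ of class above $c(g)$ is also a guard of $g$. The classes up to $c(g)$ contribute at most $c(g)-c(x)\ge1$ factors $M$. Hence $w_{O'}(x)\le(M/K)^{c(g)-c(x)}w_O(g)$. For (c), use $w_O(x)\le K^{c(x)}M^{k-c(x)}$. □

We set aside a few sidings for parking. The *colors* are the pairs $(d,k)$ with $1\le d\le L$ and $0\le k\le d$. There are at most $\tau^2$ of them. Independently, every station receives at most one color, each color with probability $\delta$. Let $O_0$ be the set of colored stations. Define

$$\ell_k(x)=\min\{1,\ bh\,p(x)/K^k\},$$

and extend $\ell_k$ additively to sets of stops.

**Lemma 4.** *With probability at least $1-1/N$, the following hold.*

*(C1) For every $k<L$, every color and every trip $T$ with $\ell_k(T)\ge h$, the stops of $T$ at stations of that color have total $\ell_k$-value at least $\delta h/8$.*

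*(C2) If $y\ge1$ trips together visit a set $U$ of at least $hy$ stations, then every color appears on at least $\delta|U|/8$ stations of $U$.*

*(C3) The set $\mathcal R$ of all routes satisfies $\Gamma(\mathcal R,O_0)\le8KN$.*

*Proof.* In (C1) and (C2), the expectations are at least $\delta h/4$ and $\delta|U|/4$. A single requirement thus fails with probability at most $e^{-\tau^3/32}$ and $e^{-\tau^3y/32}$, respectively. There are at most $N^2$ non-empty trips, so there are at most $\tau^3N^2$ requirements in (C1), and $\tau^2N^{2y}$ in (C2) for each $y$. A union bound proves both statements.

For (C3), color the stations one at a time. Let $Z_v$ be the total weight at $v$ with respect to the stations colored so far, and let $B=8KN$. Suppose that station $u$ receives a color in a regular step. By Lemma 3(b), each affected stop at $v$ gets a weight of at most $M/K$ times that of its guard at $u$. These guards belong to distinct trains, so $Z_v$ grows by at most $(M/K)B\le B/(4\tau)$.

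A given stop can be affected in at most $2\tau$ steps, each time with probability at most $\delta\tau^2$ and by a factor of at most $M$. Bound every weight by its value before the last regular step. The conditional expectations then sum to at most $2\tau\cdot\delta\tau^2\cdot MB\le B/4$, and Lemma 2(b) applies. □

We can now state the recursion. From here on, we fix a coloring with (C1) and (C2).

Let $0\le d\le L$, let $\mathcal T$ be a set of trips of distinct trains in which all classes are smaller than $d$, and let $O\supseteq O_0$. The *workspace* of $(\mathcal T,O,d)$ consists of the following platforms at the stations visited by $\mathcal T$:

- all main tracks;
- the sidings of stations outside $O$;
- the sidings of stations with a color $(d',k)$, where $d'\le d$.

Each train has an *origin*, where it stands ready before its trip, and a *destination*, to which it moves after its trip. These places are reserved for it and lie outside the workspace, possibly outside the network.

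**Lemma 5.** *If the workspace is empty, the trains can be brought from their origins to their destinations, using only the workspace, in time*

$$A\,\Gamma(\mathcal T,O)+b\,D(\mathcal T).$$

The proof is by induction on $d$ and takes up the rest of this section. Trains with empty trips move at once. This settles $d=0$, and we may assume that $\mathcal T$ is non-empty and contains no empty trip. Until the end of the proof we write $\Gamma=\Gamma(\mathcal T,O)$ and $D=D(\mathcal T)$.

### 4.3 The nominal timetable

Put $R=\Gamma/\rho$. Give every trip an independent, uniformly distributed delay in $\{0,\dots,R-1\}$. Let $s(x)$ be this delay plus the dwell times of the stops before $x$ in its trip. The *nominal interval* of $x$ is $[s(x),s(x)+p(x))$. All these intervals lie in $[0,R+D)$. By Lemma 3(c) we have $\Gamma\le N^3$, so $R+D\le N^4$.

Except with probability $N^{-10}$, all stations $v$, all $k<d$ and all integers $t\in[0,R+D]$ satisfy

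$$\sum_{x:\ v(x)=v,\ c(x)\le k,\ |s(x)-t|\le4hK^k}\ell_k(x)\ \le\ 2\tau. \tag{1}$$

Indeed, the terms are independent and at most $1$. Their sum has expectation at most $(bh\Gamma/K^k)(9hK^k/R)=9/\tau$, so Lemma 2(a) applies.

Some stops will be allowed to use their siding. We call them *berths*, and each has a *rank*. There are two kinds.

- A stop $x$ with $v(x)\notin O$ is a berth of rank $c(x)$ if no other stop $y$ at this station satisfies $c(y)\ge c(x)$ and $|s(y)-s(x)|\le4h\,p(y)$.
- Let $k<d$. Each stop $x$ of class at most $k$ at a station of color $(d,k)$ is *nominated* independently with probability $\ell_k(x)/(4\tau)$. A nominated stop $x$ is a berth of rank $k$ if no other nominated stop $y$ at this station satisfies $|s(y)-s(x)|\le4hK^k$.

The rank of a berth is at least its class. The *window* of a berth $x$ of rank $k$ is $[s(x)-2hK^k,\ s(x)+2hK^k]$. By construction, berths at the same station have disjoint windows.

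By (1), a stop that can be nominated becomes a berth with probability at least $\ell_k(x)/(8\tau)$. Given the delays, these events are independent along a trip, because they concern distinct stations. Consider consecutive stops of a trip that have classes at most $k$ and total $\ell_k$-value at least $h$. By (C1), they include no berth of rank $k$ with probability at most $e^{-\delta h/(64\tau)}\le e^{-\tau}$. We may thus assume that they always include one.

Call a stop a *$k$-barrier* if its class exceeds $k$ or if it is a berth of rank at least $k$. A *$k$-segment* is a maximal sequence of consecutive stops of a trip without a $k$-barrier. It is *active* if it contains a stop of class $k$. Every $(k+1)$-barrier is a $k$-barrier, so any two segments are nested or disjoint.

The inclusion-maximal active segments are called *passages*. The *level* of a passage is the largest class in it. In a passage of level $k$, the stops of class $k$ are *long* and the others are *short*.

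**Lemma 6.** *Every stop outside the passages is a berth. A passage of level $k$ has the following properties.*

*(a) It has fewer than $h$ long stops, and none of them is a berth.*

*(b) Its short stops have total dwell time at most $K^k/b$, and its total dwell time is less than $hK^k$.*

*(c) Each stop of the trip next to it lies outside all passages and is a berth of rank at least $k$.*

*Proof.* A stop $x$ that is not a berth lies in an active $c(x)$-segment. This gives the first claim.

A $k$-segment contains no berth of rank $k$ or more, so its $\ell_k$-value is less than $h$. Long stops have $\ell_k(x)=1$, and short stops have $\ell_k(x)=bh\,p(x)/K^k$. This gives (a) and (b).

A stop $y$ next to the passage is a $k$-barrier. If $y$ were in an active $k'$-segment, then $k'>k$, and this segment would strictly contain the passage. Hence $y$ is outside all passages and is a berth. A berth that is a $k$-barrier has rank at least $k$. □

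The nominal interval of a passage of level $k$ is the union of the intervals of its stops. It contains a multiple of $K^k$. Among these multiples, choose $t=mK^k$ with $\gcd(m,h)$ largest, and assign the passage to the *pause* $(k,t)$. Put

$$r(k,t)=K^k\gcd(m,h).$$

Every point of the interval is at distance less than $r(k,t)$ from $t$. If $\gcd(m,h)=h$, this follows from Lemma 6(b). Otherwise, as $h$ is a power of two, both numbers $m\pm\gcd(m,h)$ have a larger gcd with $h$, so the corresponding times lie outside the interval.

The schedule now runs as follows. A nominal clock advances at the speed of real time, and the stops outside the passages are made on the sidings. A train moves between two consecutive stops of this kind at the nominal time. If its trip begins or ends with such a stop, it also leaves its origin or moves to its destination at the nominal time.

At time $t$, the clock is halted once for each non-empty pause $(k,t)$. During the pause, each train with a passage assigned to it travels from the preceding berth, or its origin, to the following berth, or its destination. All other trains stand still.

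A train occupies a berth during its whole nominal interval. By Lemma 6(b) and (c), it occupies the berth only at clock times within its window. Hence there are no conflicts between berths. It remains to carry out the pauses.

### 4.4 The load of a pause

Fix a pause $(k,t)$ and write $r=r(k,t)$. A *run* is a maximal sequence of consecutive short stops in one of its passages. Let $O'$ consist of $O$, the stations of the berths occupied when the pause begins, and the stations of the berths to which its passages lead. Let $\Gamma'$ be the largest total weight at a station when the runs are regarded as trips and $O'$ is the obstructed set.

The next lemma is the reason why the losses in the recursion do not multiply.

**Lemma 7.** *Except with probability $N^{-10}$, whenever (1) holds, every pause satisfies $\Gamma'\le128\rho\,r/M$.*

*Proof.* We bound $\Gamma'$ by a quantity that depends on the delays only. Number the trips of $\mathcal T$. For trip $j$, let

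$$S_j=\{v(y): y\text{ is a stop of trip }j,\ |s(y)-t|\le5h\,p(y)\}.$$

Each class contributes at most $10h+1$ stations to $S_j$. Thus, for every station $u$,

$$|S_j|\le11h\tau,\qquad \sum_j\Pr[u\in S_j]\le11h\Gamma/R=11h\rho. \tag{2}$$

A *flank* is a trip that consists of a stop of class $k$ in $\mathcal T$, called its *head*, and the maximal sequence of stops of smaller class on one side of it. Every stop lies in at most two flanks. A flank is *selected* if its head $o$ satisfies $|s(o)-t|<r$. This has probability at most $\pi=2r/R$.

Reveal the delays one at a time. For a flank $F$, let $\xi_F=1$ if it has been revealed to be selected, and $\xi_F=0$ otherwise. For $x\in F$, let $W_F(x)$ be the maximum of the weight $w_\Omega(x)$ in $F$. Here $\Omega$ ranges over all sets obtained from $O$ by adding at most three stations of $S_j$ for each revealed trip $j$ other than the one containing $F$. Define

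$$Z_v=\sum_F\ \sum_{x\in F:\ v(x)=v,\ c(x)<k}(8\pi+\xi_F)\,W_F(x),\qquad B=128\rho r.$$

*At the end, $M\Gamma'\le\max_vZ_v$.* Let $x$ be a stop of a run. Let $o$ be a long stop of the passage next to this run, and let $F$ be the flank with head $o$ that contains the run. This flank is selected.

Since $o$ is not a berth, either $v(o)\in O$, or another trip $j$ has a stop $y$ at $v(o)$ with $c(y)\ge k$ and $|s(y)-s(o)|\le4h\,p(y)$. In the second case $v(o)\in S_j$, because $|s(o)-t|<hK^k$.

Each trip $j$ contributes at most two stations to $O'\setminus O$. They lie in $S_j$, because the corresponding windows contain $t$. The stations contributed by the trip of $x$ do not occur in its passage. Let $\Omega$ consist of $O$, $v(o)$ and the contributions of the other trips. This set is admissible for $W_F(x)$. The guard $o$ gives one factor $M$ that is absent in the run, so $W_F(x)$ is at least $M$ times the weight of $x$ in the run. Summing over $x$ proves the claim.

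It remains to show that all $Z_v$ stay at most $B$. We stop the processes as soon as some station has more than $2\tau$ revealed heads of selected flanks. Under (1), this never happens. We now check the conditions of Lemma 2(b).

*Initial values.* By Lemma 3(a), initially $Z_v\le2\cdot8\pi\Gamma=B/4$.

*Expected increases.* Every term of $Z_v$ is non-decreasing. We bound it by its value before the last regular step. These values sum to at most $B$.

Revealing trip $j$ has two effects. First, its own flanks may be selected, while their weights stay the same. The expected increase is at most one eighth of the terms that belong to trip $j$. Over all regular steps, this gives at most $B/8$.

Second, a weight $W_F(x)$ in another trip may grow. This happens only if $S_j$ contains the station of one of the at most $2\tau$ guards of $x$, and the factor is at most $M^3$. By (2) and the independence of the delays, these expected increases sum to at most

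$$M^3\cdot2\tau\cdot11h\rho\cdot B\le B/8.$$

*Largest increase.* By Lemma 3(b), the stops of a flank other than its head have weight at most $(M/K)K^k$. The first effect therefore adds at most $2(M/K)K^k$.

For the second effect, suppose that $W_F(x)$ grows. Let $g$ be a guard of $x$ in $F$ of largest class with $v(g)\in S_j$. By Lemma 3(b), the new value of $W_F(x)$ is at most $M/K$ times the old value of $W_F(g)$.

Fix $u\in S_j$, and recall that a flank has at most one stop at $v$. The sum of $(8\pi+\xi_F)W_F(g)$ over the stops $g$ at $u$ that are not heads is $Z_u\le B$. Over the heads at $u$, it is at most $16\pi\Gamma+4\tau K^k\le B+4\tau K^k$. Since $K^k\le r=B/(128\rho)$, the whole increase is at most

$$\frac MK\Bigl(11h\tau\,(2B+4\tau K^k)+2K^k\Bigr)\le\frac{Mh\tau^2}{\rho K}\,B=\frac{\tau^{98}}{K}\,B\le\frac{B}{4\tau}.$$

Lemma 2(b) and a union bound over the at most $\tau N^4$ pairs $(k,t)$ complete the proof. □

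### 4.5 Carrying out a pause

A train making a long stop occupies a main track, which the recursive calls must avoid. Other trains may have to pass many stations to reach their own long stops. We therefore let them park as close to these stops as possible. Property (C2) then shows that few conflicts remain.

**Lemma 8.** *A pause $(k,t)$ can be carried out in time $\tau\,(48A\Gamma'+432h^5K^k)$.*

*Proof.* By (1), each station has at most $2\tau$ long stops of passages of this pause. We work in *phases*, each of which serves at least half of the remaining passages. There are at most $\tau$ phases. Consider one that starts with $n$ passages.

*Claiming sidings.* Go through the passages in any order. A station is *available* if it has color $(d,d)$ and has been claimed fewer than $h^2$ times in this phase. In each of its runs, the current passage claims the first and the last stop at an available station, if there are any. These two stops may coincide. A passage has at most $h$ runs and makes at most $2h$ claims. Hence at most $2n/h$ stations of color $(d,d)$ ever become unavailable.

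Removing the claimed stops cuts a passage into at most $2h+1$ possibly empty *parts*. A part is *heavy* if it contains a long stop and *light* otherwise. An *approach* is a maximal sequence of consecutive short stops in a heavy part. A passage has at most $2h$ approaches. Every station of color $(d,d)$ on an approach is unavailable.

*Postponing passages.* Start with $U=\emptyset$. As long as some approach has at least $h$ stations outside $U$, add all its stations to $U$. At the end, every approach has fewer than $h$ stations outside $U$. By (C2), $\delta|U|/8\le2n/h$. We postpone all passages with a long stop in $U$. Their number is at most

$$2\tau|U|\le\frac{32\tau n}{\delta h}\le\frac n2.$$

*Forming batches.* Among the other passages, draw an arc from one to another if they claim a common station, or if the second has a long stop at a station in a heavy part of the first. The heavy parts of a passage have at most $h+2h^2$ stations outside $U$. Every out-degree is therefore at most

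$$2h\cdot h^2+2\tau(h+2h^2)\le3h^3.$$

Put $\Delta=6h^3$. Every subgraph has a vertex with at most $\Delta$ neighbors, so we can order the passages such that each has at most $\Delta$ earlier neighbors. In this order, put each passage into one of $2\Delta$ *batches*, chosen uniformly among those that contain no neighbor. Also give it independent uniform offsets $\alpha,\beta\in\{0,\dots,h-1\}$.

*Running a batch.* The batches are run one after another. Claimed stops are made on the sidings and long stops on the main tracks. The long stops cut a part into at most $h$ possibly empty trips of short stops.

A batch has $6h$ *stages* of $2h$ *steps* each. The $i$-th part of a passage is run in stage $2(\alpha+i)-1$ if it is light and in stage $2(\alpha+i)$ if it is heavy. Its $q$-th trip is run in step $\beta+q$ of that stage. In each step, we run all trips of the step together by the induction hypothesis, with $k$ in place of $d$ and $O'$ in place of $O$. We then wait $K^k$ time units, which completes the long or claimed stops that the trains have reached.

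We check that the induction hypothesis applies. In an odd stage, no main track is used for a long stop. In an even stage, the non-empty trips are approaches, and they visit no station at which the batch has a long stop. The claimed sidings, and the sidings of occupied or targeted berths, belong to stations of $O'$ that are uncolored or have a color $(d,\cdot)$. They are thus outside the new workspace. Hence this workspace is empty, lies inside the old one, and contains no origin or destination. Finally, no two trains of a batch share a claimed siding or the main track of a long stop.

*Duration.* Given the choices for the earlier passages, a fixed short stop is run in a fixed step with probability at most $1/(\Delta h^2)$. Its weight in its run is at most $K^{k-1}$ by Lemma 3(c), and cutting the run into trips does not increase it. By Lemma 2(a), except with probability $N^{-10}$, every station has total weight at most

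$$\frac{2\Gamma'}{\Delta h^2}+\tau K^{k-1}$$

in every step. By Lemma 6(b), the trips have length at most $K^k/b$. Since $A\tau\le K$, a step takes at most $2A\Gamma'/(\Delta h^2)+3K^k$ time units. A phase has $24\Delta h^2=144h^5$ steps, so it takes at most $48A\Gamma'+432h^5K^k$ time units. □

### 4.6 The total duration

*Proof of Lemma 5.* Pauses of level $k$ occur only if $\mathcal T$ has a stop of class $k$. In that case $R\ge K^k/\rho\ge hK^k$, and there are at most $2(R+D)/K^k$ such pauses. For each power of two $2^i\le h$, at most $(R+D)/(2^iK^k)$ positive times $t$ have $r(k,t)=2^iK^k$. Including $t=0$, we obtain

$$\sum_tr(k,t)\le(2+\log_2h)(R+D)\le\tau(R+D).$$

There are at most $\tau$ levels. By Lemmas 7 and 8, and since $A\rho=b$, all pauses together take at most

$$\tau^2\Bigl(\frac{48\cdot128\,b\tau}{M}+864h^5\Bigr)(R+D)=\frac{7008\,b}{\tau}\,(R+D).$$

The clock itself runs for $R+D$ time units. For large $N$, the total is at most $b(R+D)=A\Gamma+bD$. □

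*Proof of Theorem 1.* Take a coloring as in Lemma 4 and apply Lemma 5 to $(\mathcal R,O_0,L)$, with all origins and destinations outside the network. The makespan is at most

$$8AKN+2bKN\le10\,\tau^{279}N.$$

By our choice of the unit, $N$ time units amount to at most $3C+D$ in the original instance.

For the algorithm, note that the recursion has depth at most $L$ and that a stop occurs in at most one call at each depth. There are thus at most $NL$ calls with a non-empty trip. Each takes polynomial time, apart from its own recursive calls. The maxima $W_F$ appear only in the analysis. Every phase completes a long stop, so there are at most $N$ phases in all. Apart from the coloring, each random experiment fails with probability $O(N^{-10})$. Hence the algorithm succeeds with probability at least $1/2$. □

## 5 Including running times and passenger weights

### 5.1 Bounded running times

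In the model (DM-Cap) of Dollevoet et al. (2012), trains have minimal running and dwell times, both of which include source delays. Trains on a common track keep their order and are separated by a headway at both ends. Another headway separates a departure from the next arrival at the same platform. No event may take place before its planned time plus its source delay. Let $t_0$ be the largest of these earliest event times.

We assume that track headways relate trains that run from the same station to the same next station. Let $\theta$ be a positive integer that bounds all running times and headways. Charge each stop with $\theta$ plus its dwell time. Let $C_\theta$ and $D_\theta$ be the largest total charges of a station and of a train.

**Corollary 1.** *Under these assumptions, suppose that all stations have at least two platforms and that no route repeats a station. If no connection is enforced, (DM-Cap) has a feasible solution in which all events take place by time $t_0+O((C_\theta+D_\theta)\log^{279}N)$.*

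*Proof.* Use two platforms per station, round the dwell times up to positive multiples of $\theta$, and apply Theorem 1. Assign a move at time $T$ to round $q=\lfloor T/\theta\rfloor$. A stop $x$ then lasts at least $p(x)/\theta\ge1$ rounds, so each platform is left at most once per round.

A train moving in round $q$ departs at $t_0+4\theta q$ from a first platform or from outside, and at $t_0+4\theta q+\theta$ from a second platform. It arrives exactly $2\theta$ later. Trains on a common track then keep their order and are at least $\theta$ apart. An arrival follows the preceding departure from its platform by at least $\theta$. Finally, stop $x$ lasts at least $4p(x)-3\theta\ge p(x)$. □

### 5.2 Weighted arrival times

We return to the model of Section 3.1. Give train $j$ a release time $r_j\ge0$ and a weight $c_j\ge0$, such as its number of passengers. We assume that all data are integers and that its route length $D_j$ is positive. Let $T_j$ be the time at which it leaves the network. We apply the geometric grouping technique of Hall et al. (1997).

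**Corollary 2.** *Under the assumptions of Theorem 1, the minimum of $\sum_jc_jT_j$ can be approximated within a factor $O(\log^{279}N)$ in randomized polynomial time.*

*Proof.* Choose the smallest $I\ge0$ with $2^I\ge\max_jr_j+\sum_jD_j$. Let $p_{jv}$ be the dwell time of train $j$ at $v$, or $0$ if it does not stop there. Over variables $y_{ji}\in[0,1]$ with $0\le i\le I$, minimize

$$\sum_jc_j\Bigl(1+\sum_i2^i(1-y_{ji})\Bigr)$$

subject to $\sum_jp_{jv}y_{ji}\le2^iP_v$ for all $v$ and $i$, $y_{jI}=1$, and $y_{ji}=0$ whenever $r_j+D_j>2^i$. Given a schedule, let $y_{ji}$ indicate $T_j\le2^i$ for $i<I$. This shows that the value of the linear program is at most twice the optimum.

Put train $j$ into the first group $i$ with $y_{ji}\ge1/2$. Its term in the objective is at least $c_j2^i/4$. Group $i$ is released by time $2^i$ and has $C\le2^{i+1}$ and $D\le2^i$. Run the groups in increasing order by Theorem 1, repeating the algorithm when it fails. Group $i$ then finishes by time $O(2^i\log^{279}N)$. □

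### 5.3 Arbitrary running times

A slow train on the open track cannot be overtaken. To model this, suppose that every station has its own *entrance*, a track for one train that all trains pass directly before the station. The minimal times on the entrances are arbitrary and may depend on the train. In the definitions of a schedule and of $C$, $D$ and $N$, an entrance counts as a station with one platform.

**Theorem 2.** *Suppose that every station has two platforms and one entrance, and that no route repeats a station. Then a schedule with makespan $(C+D)\,2^{O(\sqrt{\log N\log\log N})}$ exists and can be found in randomized polynomial time.*

*Proof.* Raise each dwell time to at least the time on the preceding entrance. This changes $C+D$ by a constant factor. Scale and round as in Section 4.1, with $K=2^{\lceil\sqrt{\log_2N\log_2\log_2N}\rceil}$. For large $N$, we have $\tau^{140}\le K\le N$.

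Color the proper stations only. In a trip with $\ell_k$-value at least $h$, they account for at least $(h-1)/2\ge h/4$. In the set $U$ of (C2), there are at least $(|U|-y)/2\ge|U|/4$ proper stations. These bounds give the expectations used in Lemma 4, so (C1) and (C2) hold with high probability.

Apply Lemma 5 with $O$ equal to the set of all stations and entrances. The workspace then contains no siding of an entrance, so it does not matter that these do not exist. All weights satisfy $w_O(x)\le M^Lp(x)$. The makespan is therefore $O(AKM^L(C+D))$, and $AKM^L=2^{O(\sqrt{\log N\log\log N})}$. □

If all dwell times are zero, the entrances are the machines of an acyclic job shop, that is, one in which no job visits a machine twice. The stations are then output buffers of size two. Theorem 2 gives a subpolynomial approximation for the makespan of this problem.

## 6 Conclusion and Further Research

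In the blocking model with routes that do not repeat a station, two dynamically assigned platforms per station bring the makespan within a polylogarithmic factor of the workload and journey time bounds. Adding unlimited waiting room to such a network can therefore gain at most that factor. A static assignment, in contrast, can lose a polynomial factor.

Several questions remain open. Our exponent is far too large for practical use, and we do not know the true order of the ratio between the makespan and $C+D$. We also do not know whether Theorem 2 holds with a polylogarithmic factor, or whether routes may repeat stations. For delay management, the main open step is to combine guarantees of this kind with wait-depart decisions.
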